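# Zero duality gap for convex programs: a polyhedral structure theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cone-convex constraints on $\mathbb R^n$ whose duality gap stays zero when arbitrary linear equations are added. For programs with a linear objective that are solved at a given point, two conditions are together necessary and sufficient. The approximately feasible points must lie at bounded distance from a polyhedral cone of feasible directions, and an inclusion of Champion type must hold for the finitely many subspaces spanned by the faces of this cone. The first condition alone is equivalent to the absence of infinite gaps. A stronger form of the second covers programs for which the given point is only feasible. For everywhere finite constraints, these results characterize a zero gap for all polyhedral objectives, with no qualification condition. The conditions pass to finite systems, and they yield one penalty parameter achieving a prescribed accuracy for all 1-Lipschitz convex objectives minimized at the same point.

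## 1. Introduction

Champion [5], Ban & Song [1], Jeyakumar & Li [10] and Ernst & Volle [7] characterized the constraints whose duality gap vanishes for every qualified objective. Their criteria range over infinitely many subspaces or functionals, and the property they describe can be destroyed by a single linear equation.

Polyhedral, compact and analytic convex constraints do not have this fragility. We find all the constraints on $\mathbb R^n$ which share their robustness. Each of them turns out to carry a polyhedral cone, and finitely many subspaces read off this cone decide whether a gap can occur.

### 1.1. Convex programs

Let $X$ be a real locally convex space, $Y$ a normed space, and $S\subset Y$ a closed convex cone with positive dual cone $S^+$. A *constraint* on $X$ is a proper $S$-convex mapping $g:X\to Y\cup\{\infty_Y\}$. No semicontinuity is assumed. Following [7], we attach to $g$ the convex Courant–Beltrami function
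$$p(x)=\operatorname{dist}(g(x),-S),$$
equal to $+\infty$ outside $\operatorname{dom}g$. The feasible set is $A=[g\le_S0]=p^{-1}(0)$.

Write $\Lambda_0(X)$ for the proper convex functions on $X$. For $f\in\Lambda_0(X)$ with $\operatorname{dom}f\cap A\ne\emptyset$, the program $P(f,g)$ and its dual $D(f,g)$ have the values
$$\operatorname{Inf}P(f,g)=\inf_Af,\qquad 
\operatorname{Sup}D(f,g)=\sup_{\lambda\in S^+}\inf_X\,(f+\langle\lambda,g\rangle),$$
where $\langle\lambda,\infty_Y\rangle=+\infty$. The gap is *zero* when these values agree. The dual is *feasible* when its value exceeds $-\infty$. A *multiplier* is a $\lambda\in S^+$ whose inner infimum equals $\inf_Af$.

Linear equations correspond to $S=\{0\}$. A convex set is identified with the constraint equal to $0$ on the set and to $\infty_Y$ elsewhere. Finitely many constraints are merged into one by using the sum norm on the product of their value spaces, so that their Courant–Beltrami functions add up.

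On $\mathbb R^n$ we use the Euclidean norm. We write $\sigma_C$ for the support function of a set $C$, and $C^-=[\sigma_C\le0]$ for its polar cone.

### 1.2. A fixed constraint: theorems by Champion and Ernst & Volle

For a closed subspace $H$ of $X$, put
$$\widehat A(H)=\bigcap_{\varepsilon>0}\overline{[p\le\varepsilon]+H}.$$
The next result extends the criteria of [5] and [1].

**Theorem [Ernst & Volle].** *Let $S$ be pointed, $g$ be $S$-lower semicontinuous, and $A\ne\emptyset$. The following statements are equivalent.*

*(i) The gap of $P(f,g)$ is zero for every $f\in\Lambda_0(X)$ which is finite and continuous at some point of $A$.*

*(ii) $\widehat A(H)=\overline{A+H}$ for every closed subspace $H$.*

Ernst & Volle also asked what happens under other qualification conditions, or under none. Polyhedral objectives already escape their theorem. The constraint $\sqrt{x_1^2+x_2^2}-x_3\le0$ satisfies Slater's condition, and hence (i). Yet minimizing $x_2$ on the plane $x_1=x_3$ under this constraint gives the primal value $0$ and the dual value $-\infty$.

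Related exact criteria concern a fixed sum of convex functions [4], a feasible set or an objective taken alone [8], and dual attainment for a fixed semidefinite system [15].

### 1.3. Constraints which tolerate linear equations

Rockafellar [17] proved that feasible programs with faithfully convex data have no gap. Kummer [12] treated weakly analytic data, Tseng [19] separable data, and Bertsekas [3] extended monotropic programs. These are sufficient conditions. For cones there is a converse [18], close to Mirkil's theorem on closed projections [14].

**Theorem [Shapiro & Nemirovski].** *A closed convex cone $K\subset\mathbb R^n$ is polyhedral if and only if every linear conic program over $K$ has a zero gap whenever the program or its dual is feasible.*

Beyond cones, Klee [11] showed that the convex sets with closed projections are stable under finite intersections. Martínez-Legaz, Noll & Sosa [13] showed that the sum of a compact set and a closed convex cone has closed projections exactly when the cone is polyhedral.

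### 1.4. Scope and plan of the paper

**Definition 1.** Let $g$ be a constraint on $\mathbb R^n$ and $a\in A$. Given $c\in\mathbb R^n$ and a subspace $M$, the *test program* $T(c,M)$ is
$$\text{minimize }-\langle c,x-a\rangle\quad\text{subject to}\quad g(x)\le_S0,\quad \operatorname{proj}_{M^\perp}(x-a)=0,$$
with both constraints entering the Lagrangian. We consider four properties of $g$ at $a$:

- **(F)** every test program solved by $a$ has a feasible dual;
- **(Z)** every test program solved by $a$ has a zero gap;
- **(KT)** every test program solved by $a$ has a multiplier;
- **(Z⁺)** every test program has a zero gap, whether or not it has a solution.

Both (KT) and (Z⁺) imply (Z), which implies (F). The results recalled above suggest three questions.

a) *What remains of polyhedrality when the cone of Shapiro & Nemirovski is replaced by an arbitrary constraint?*

b) *Can the family of all subspaces in Champion's criterion be replaced by a finite family when deciding (Z) and (Z⁺)?*

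c) *What do these properties give for systems of constraints, for penalty methods, and for unqualified polyhedral objectives?*

Theorem 1 shows that (F) is equivalent to a global error bound relative to a polyhedral cone of feasible directions. Theorems 2 and 3 reduce (Z) and (Z⁺) to the spans of the faces of this cone. For (Z⁺), the condition on each span still involves all linear functionals. Theorem 4 and Corollary 2 answer c).

The characterizations concern constraints on $\mathbb R^n$, with values in any normed space. Locally convex spaces enter in Theorem 4, through continuous affine maps of finite rank.

## 2. Polyhedral frames: an answer to question a)

### 2.1. Dual values and penalties

Formula (2) below is essentially [7, Theorem 1]. We include a proof because we do not assume semicontinuity.

**Lemma 1.** *Let $f\in\Lambda_0(X)$ with $\operatorname{dom}f\cap A\neq\emptyset$. For every $r>0$,*
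$$\inf_X(f+rp)=\max\Big\{\inf_X(f+\langle\lambda,g\rangle):\lambda\in S^+,\ \|\lambda\|\le r\Big\}.\tag{1}$$
*Moreover,*
$$\operatorname{Sup}D(f,g)=\sup_{r>0}\inf_X(f+rp)=\lim_{\varepsilon\downarrow0}\ \inf_{[p\le\varepsilon]}f.\tag{2}$$

*Proof of Lemma 1:* Every $\lambda$ in (1) satisfies $\langle\lambda,g\rangle\le rp$. This gives one inequality, and settles the case where the left side is $-\infty$. Otherwise the function
$$\varphi(y)=\inf\{f(x)+r\operatorname{dist}(g(x)+y,-S):x\in\operatorname{dom}g\}$$
is finite, convex, $r$-Lipschitz and $S$-nondecreasing. A subgradient $\lambda$ at $0$ belongs to $S^+$ and has norm at most $r$. For $x\in\operatorname{dom}g$,
$$f(x)\ge\varphi(-g(x))\ge\varphi(0)-\langle\lambda,g(x)\rangle.$$
This proves (1), and hence the first equality in (2).

In the second equality, the inequality $\le$ is immediate. Conversely, suppose that $f>s$ on $[p\le\varepsilon]$, and fix $x_0\in\operatorname{dom}f\cap A$. If $\varepsilon<p(x)<\infty$, then $x_0+\frac{\varepsilon}{p(x)}(x-x_0)$ lies in $[p\le\varepsilon]$. Convexity gives
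$$f(x)\ge f(x_0)-\frac{f(x_0)-s}{\varepsilon}\,p(x).$$
Thus $f+rp\ge s$ everywhere for $r=(f(x_0)-s)/\varepsilon$. ∎

In the rest of Sections 2 and 3, $g$ is a constraint on $\mathbb R^n$, and **we translate so that $a=0\in A$**. Let $R=\mathbb R_+A$ be the cone of feasible directions. It need not be closed.

Denote the primal and dual values of $T(c,M)$ by $-\alpha(c,M)$ and $-\beta(c,M)$. Then $\alpha(c,M)=\sigma_{A\cap M}(c)$, and Lemma 1 gives
$$\beta(c,M)=\inf_{r>0,\ \mu\in M^\perp}\ \sup_x\big(\langle c-\mu,x\rangle-rp(x)\big),\tag{3}$$
$$\beta(c,M)=\lim_{\varepsilon\downarrow0}\ \sup\{\langle c,x\rangle:p(x)+\operatorname{dist}(x,M)\le\varepsilon\}.\tag{4}$$
We have $0\le\alpha\le\beta$. The origin solves $T(c,M)$ exactly when $\alpha=0$, that is, when $c\in(R\cap M)^-$. By (1), such a test has a multiplier exactly when $\langle c-\mu,\cdot\rangle\le rp$ for some $r>0$ and $\mu\in M^\perp$.

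### 2.2. Extracting a polyhedral cone

Let $D$ be a convex cone containing $0$ and satisfying
$$(R\cap M)^-\subset D+M^\perp\qquad\text{for every subspace }M.\tag{5}$$
The next proof expands a net along orthonormal directions with coefficients of decreasing order. This device is known; see [6] for a systematic use of it. Here we use (5) to move each of the directions into $D$.

**Lemma 2.** *Assume (5). Let $(u_i)$ be a net of unit vectors such that, for each $x\in R$, eventually $\langle u_i,x\rangle\le0$. Then there are $d_1,\dots,d_m\in D$, with $d_1$ a unit vector of $R^-$, such that along a subnet*
$$u_i=\sum_{j=1}^ms_{ij}d_j,\qquad s_{ij}>0,\qquad s_{i1}\to1,\qquad s_{ij}\to0\ \ (j\ge2).$$

*Proof of Lemma 2:* We construct orthonormal vectors $b_1,b_2,\dots$ inductively. Let $M_j=\{b_1,\dots,b_{j-1}\}^\perp$, with $M_1=\mathbb R^n$, and let $v_{ij}$ be the orthogonal projection of $u_i$ on $M_j$.

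If $v_{ij}=0$ on a cofinal set of indices, restrict to that set and stop, with $m=j-1$. Otherwise, pass to a subnet on which $v_{ij}\neq0$ and $v_{ij}/|v_{ij}|$ converges, and call the limit $b_j$. The process stops with $1\le m\le n$.

Put $t_{ij}=\langle u_i,b_j\rangle$, so that $u_i=\sum_{j\le m}t_{ij}b_j$. By construction,
$$t_{ij}/|v_{ij}|\to1,\qquad |v_{i,j+1}|/|v_{ij}|\to0.$$
Hence $t_{i1}\to1$, each $t_{ij}$ is eventually positive, and $t_{il}/t_{ij}\to0$ for $l>j$.

For $x\in R\cap M_j$, eventually $\langle v_{ij},x\rangle=\langle u_i,x\rangle\le0$. Thus $b_j\in(R\cap M_j)^-$. By (5), there is $d_j\in D$ with
$$d_j-b_j\in M_j^\perp=\operatorname{span}(b_1,\dots,b_{j-1}).$$
In particular $d_1=b_1$. The change of basis from $(b_j)$ to $(d_j)$ is triangular with unit diagonal. The new coefficients of $u_i$ therefore have the form
$$s_{ij}=t_{ij}+\sum_{l>j}\kappa_{jl}t_{il},$$
with constants $\kappa_{jl}$. So $s_{ij}/t_{ij}\to1$, and a tail of the subnet has the required properties. ∎

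**Proposition 1.** *Under (5), there is a polyhedral cone $P\subset R$ with $P^-\subset D$.*

*Proof of Proposition 1:* Otherwise, for each finite $V\subset R$, there is a unit vector $u_V\in V^-\setminus D$. Direct the sets $V$ by inclusion. The net $(u_V)$ satisfies the hypothesis of Lemma 2, so it has a subnet lying in $D$. This is a contradiction. ∎

### 2.3. Frames and dual feasibility

**Definition 2.** A *frame* of $g$ at $0$ is a polyhedral cone $P\subset R$ such that, for some $\gamma\ge0$ and $r>0$,
$$\operatorname{dist}(x,P)\le\gamma+rp(x)\qquad\forall x\in\mathbb R^n.\tag{6}$$

Equivalently, $[p\le1]$ lies at bounded distance from $P$. Indeed, $x/p(x)\in[p\le1]$ when $1<p(x)<\infty$.

For instance, $\mathbb R^n$ is a frame at an interior point of $A$, $\{0\}$ is a frame of a compact set, and $R$ is a frame of a polyhedron. The parabolic region $x_1^2\le x_2$ has the frame $|x_1|\le x_2$, while neither its recession cone nor its tangent cone is a frame.

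**Theorem 1.** *Let $g$ be a constraint on $\mathbb R^n$ with $0\in A$.*

*(i) Property (F) holds at $0$ if and only if $g$ has a frame at $0$.*

*(ii) Property (KT) holds at $0$ if and only if some frame satisfies (6) with $\gamma=0$. Such a frame equals $R$.*

*(iii) Assume (F), and let*
$$\Delta=\sup\{\beta(c,\mathbb R^n):c\in R^-,\ |c|\le1\}$$
*be the supremum of the gaps of the linear objectives of norm at most one which are minimized over $A$ at $0$. Then $\Delta$ is finite, and it is the infimum of the numbers $\gamma$ for which (6) holds with some frame $P$ and some $r$.*

*Proof of Theorem 1:* Suppose that a frame satisfies (6). Every $u\in P^-$ then satisfies
$$\langle u,x\rangle\le|u|\operatorname{dist}(x,P)\le|u|(\gamma+rp(x)).$$
If $0$ solves $T(c,M)$, Farkas' lemma gives
$$c\in(R\cap M)^-\subset(P\cap M)^-=P^-+M^\perp.$$
Write $c=u+\mu$ accordingly. By (3), $\beta(c,M)\le|u|\gamma$. This proves (F), and it proves (KT) when $\gamma=0$. Taking $M=\mathbb R^n$ gives $\Delta\le\gamma$. If $\gamma=0$, then also $A\subset P$, so $P=R$.

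Conversely, assume (F). By (3), the convex cone
$$D=\{u:\langle u,\cdot\rangle\le r(1+p)\text{ for some }r>0\}$$
satisfies (5). Take $P$ from Proposition 1 and generators $u_1,\dots,u_k$ of $P^-$. Choose $r$ with $\langle u_j,\cdot\rangle\le r(1+p)$ for all $j$.

By Carathéodory's theorem, each vector of $P^-$ is a nonnegative combination of linearly independent generators. There are finitely many such subfamilies, so for vectors of norm at most one the sum of the coefficients is bounded by a constant $\kappa$. Hence
$$\operatorname{dist}(x,P)=\max\{\langle u,x\rangle:u\in P^-,\ |u|\le1\}\le\kappa r(1+p(x)).$$
This proves (i). The same argument with $p$ in place of $1+p$ proves (ii).

To finish (iii), let $\gamma>\gamma'>\Delta$, and suppose that (6) fails with this $\gamma$ for every polyhedral cone $P\subset R$ and every $r$. For each finite $V\subset R$ and each integer $r\ge1$, there is then a unit vector $u_{V,r}\in V^-$ with
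$$\sup_x\big(\langle u_{V,r},x\rangle-rp(x)\big)>\gamma.\tag{7}$$
Apply Lemma 2 to this net and to the cone $D$. Since $\beta(d_1,\mathbb R^n)\le\Delta$, there is $r_0>0$ such that
$$\langle d_1,\cdot\rangle\le\gamma'+r_0p,\qquad\langle d_j,\cdot\rangle\le r_0(1+p)\quad(j\ge2).$$
Along the subnet, eventually $\langle u_{V,r},\cdot\rangle\le\gamma+2r_0p$ and $r\ge2r_0$. This contradicts (7). ∎

## 3. A criterion on finitely many subspaces: an answer to question b)

### 3.1. Two reductions

We write "$x_k\to z$ modulo $H$" when $\operatorname{dist}(x_k-z,H)\to0$. Thus $z\in\widehat A(H)$ exactly when some sequence with $p(x_k)\to0$ converges to $z$ modulo $H$.

**Lemma 3.** *Property (Z) holds at $0$ if and only if $\widehat A(H)\subset R+H$ for every subspace $H$. Property (Z⁺) holds at $0$ if and only if $t\widehat A(H)\subset A+H$ for every subspace $H$ and every $t\in(0,1)$.*

*Proof of Lemma 3:* For necessity, it suffices to consider $z\in\widehat A(H)\setminus H$. Put $M=H+\mathbb Rz$, and choose $c\in H^\perp$ with $\langle c,z\rangle=1$. By (4), $\beta(c,M)\ge1$. On the other hand, $\alpha(c,M)$ is the supremum of the interval $\{t:tz\in A+H\}$, which contains $0$. Property (Z) forces $\alpha>0$, and (Z⁺) forces $\alpha\ge1$. These give the two inclusions.

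For sufficiency, suppose that $\alpha(c,M)<s<\beta(c,M)$. By (4), there are points $x_k$ with
$$p(x_k)+\operatorname{dist}(x_k,M)\to0,\qquad\langle c,x_k\rangle\ge s.$$
Shrinking them towards $0$, we may assume $\langle c,x_k\rangle=s$.

The linear map $x\mapsto(\operatorname{proj}_{M^\perp}x,\langle c,x\rangle)$ has kernel $H=M\cap c^\perp$, and the images of the $x_k$ converge to $(0,s)$. So $x_k\to z$ modulo $H$ for some $z\in M$ with $\langle c,z\rangle=s$. In particular $z\in\widehat A(H)$.

If $tz\in A+H$, then $\alpha(c,M)\ge ts$. The first inclusion therefore gives $\alpha>0$, so the test is not solved by $0$. The second gives $\alpha\ge s$, which is a contradiction. ∎

For a polyhedral cone $P$, let $\mathcal L(P)$ be the finite family of the linear spans of its nonempty faces.

**Lemma 4.** *Let $P$ be a frame and $H$ a subspace. There is a face $G$ of $P$, with span $L$, such that:*

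*(i) $L\subset G+H$;*

*(ii) every sequence with $p(x_k)\to0$ which converges modulo $H$ has a subsequence which converges modulo $L$.*

*Proof of Lemma 4:* Take $d\in\operatorname{ri}(P\cap H)$, and let $G$ be the face of $P$ with $d\in\operatorname{ri}G$. Then $P\cap H\subset G$ [16, Theorems 18.1 and 18.2]. For $l\in L$, we have $l+\tau d\in G$ for large $\tau$. Since $d\in H$, this proves (i).

Hoffman's error bound [9] gives a constant $\kappa$ such that
$$\operatorname{dist}(x,L)\le\operatorname{dist}(x,P\cap H)\le\kappa\big(\operatorname{dist}(x,P)+\operatorname{dist}(x,H)\big).$$
By (6), a sequence as in (ii) is therefore bounded in $\mathbb R^n/L$. ∎

### 3.2. The structure theorems

**Theorem 2.** *Let $g$ be a constraint on $\mathbb R^n$ with $0\in A$. The following statements are equivalent.*

*(i) Property (Z) holds at $0$.*

*(ii) The constraint has a frame $P$ at $0$, and*
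$$\bigcap_{\varepsilon>0}\overline{[p\le\varepsilon]+L}\ \subset\ R+L\qquad\text{for every }L\in\mathcal L(P).\tag{8}$$

*If (8) holds for one frame, it holds for every frame.*

*Proof of Theorem 2:* Assume (i). Theorem 1 provides a frame, and Lemma 3 gives (8) for every frame.

Assume (ii), and let $z\in\widehat A(H)$. Choose $x_k\to z$ modulo $H$ with $p(x_k)\to0$, and take $G$ and $L$ from Lemma 4. A subsequence converges modulo $L$ to some $w$, and $w\in R+L$ by (8). Modulo $L+H$, this subsequence converges both to $z$ and to $w$. Therefore
$$z\in R+L+H\subset R+G+H=R+H,$$
because $G\subset R$. Lemma 3 gives (i). ∎

When $0$ is only known to be feasible, the same subspaces suffice, but one must also control the sections of $A$ parallel to them.

**Theorem 3.** *Let $g$ be a constraint on $\mathbb R^n$ with $0\in A$. The following statements are equivalent.*

*(i) Property (Z⁺) holds at $0$.*

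*(ii) The constraint has a frame $P$ at $0$ with the following property. If $L\in\mathcal L(P)$, $p(x_k)\to0$, $x_k\to w$ modulo $L$, and $t\in(0,1)$, then $A\cap(tw+L)\ne\emptyset$ and*
$$\limsup_k\,\langle c,tx_k\rangle\le\sigma_{A\cap(tw+L)}(c)\qquad\forall c\in\mathbb R^n.\tag{9}$$

*If one frame has this property, every frame has it.*

*Proof of Theorem 3:* (i) ⇒ (ii). A frame exists by Theorem 1. We prove the required property for an arbitrary subspace $L$. Since $w\in\widehat A(L)$, Lemma 3 shows that $A$ meets $\tau w+L$ for all $\tau\in[0,1)$. Also $p(tx_k)\le tp(x_k)\to0$.

If $w\in L$, then (9) follows from (4) and the equality $\beta(c,L)=\alpha(c,L)$.

Suppose that $w\notin L$. The function $\varphi(\tau)=\sigma_{A\cap(\tau w+L)}(c)$ is concave on $\mathbb R$ and exceeds $-\infty$ on $[0,1)$. We may assume that $\varphi(t)$ is finite. Then $\varphi$ has a supergradient $s$ at $t$. Choose $\omega\in L^\perp$ with $\langle\omega,w\rangle=1$, and put $M=L+\mathbb Rw$. By (Z⁺),
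$$\beta(c-s\omega,M)=\alpha(c-s\omega,M)=\sup_\tau(\varphi(\tau)-s\tau)=\varphi(t)-st.$$
Since $\operatorname{dist}(tx_k,M)\to0$ and $\langle\omega,tx_k\rangle\to t$, formula (4) yields (9).

(ii) ⇒ (i). Let $z\in\widehat A(H)$. Choose $x_k$, $G$, $L$ and $w$ as in the proof of Theorem 2, passing to the subsequence. Let $\pi:\mathbb R^n\to\mathbb R^n/H$ be the quotient map, and put $W=\pi(L)$.

By Lemma 4, $W=\pi(G)$. The cone $G$ is generated by finitely many points of $A$, whose images thus positively span $W$. Hence $\pi(A)$ contains a neighborhood of $0$ in $W$.

Fix $0<t<\tau<1$, and put $C=A\cap(\tau w+L)$. For $c\in H^\perp$, relation (9) gives
$$\langle c,\tau z\rangle=\lim_k\langle c,\tau x_k\rangle\le\sigma_C(c).$$
By separation, $\pi(\tau z)\in\overline{\pi(C)}$. Since $\pi(C)$ lies in a translate of $W$, there are arbitrarily small $u\in W$ with $\pi(\tau z)+u\in\pi(A)$. For $\theta=t/\tau$ and $u$ small enough,
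$$\pi(tz)=\theta\big(\pi(\tau z)+u\big)+(1-\theta)\Big(-\frac{\theta}{1-\theta}\,u\Big)\in\pi(A).$$
Thus $tz\in A+H$, and Lemma 3 gives (i). ∎

### 3.3. A special case and two examples

**Corollary 1.** *Let $A=C+K\subset\mathbb R^n$, where $C$ is compact and convex and $K$ is a closed convex cone, and let $a\in A$. For the set $A$ at $a$, each of (F) and (Z) is equivalent to the existence of a polyhedral cone $P$ with*
$$K\subset P\subset\mathbb R_+(A-a).$$
*If $A=K$, then each of (F), (Z) and (KT) is equivalent to the polyhedrality of $K+\mathbb Ra$.*

*Proof of Corollary 1:* Translate $C$ so that $a=0$. A frame contains $K$, since $K\subset A$ lies at bounded distance from it. Conversely, a polyhedral cone $P$ with $K\subset P\subset R$ is a frame. For every subspace $L$, the set $C+P+L$ is closed, so
$$\overline{A+L}\subset C+P+L\subset R+L.$$
Theorems 1 and 2 give the first assertion.

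If $A=K$, the cone of feasible directions at $a$ is $K+\mathbb Ra$. When $P$ exists, this cone equals $P+\mathbb Ra$ and is polyhedral. When it is polyhedral, it is a frame with $\gamma=0$. ∎

At the vertex of a cone, this recovers the necessity of polyhedrality in [18]. For the semidefinite cones of order at least two and the Lorentz cones of dimension at least three, it shows that every boundary point solves some linear conic program with an infeasible dual.

**Example 1.** Let $\phi:\mathbb R_+\to\mathbb R_+$ be continuous, concave and not identically zero. Consider the closed convex set
$$A=\Big\{x\in\mathbb R^3:x_1,x_2\ge0,\ |x_3|\le\min\big(1,\sqrt{x_2\phi(x_1)}\big)\Big\}.$$
The cone $P=\mathbb R_+^2\times\{0\}$ is a frame at $0$, so (F) holds. There are four subspaces to examine.

- For $L=\{0\}$, inclusion (8) holds because $A$ is closed.
- For $L=\mathbb R^2\times\{0\}$, it holds because $R+L=\mathbb R^3$.
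- For the $x_1$-axis, $R+L=\{x_2>0\}\cup\{x_2=x_3=0\}$. The inclusion holds exactly when $\phi$ is bounded.
- For the $x_2$-axis, $\overline{A+L}=\{x_1\ge0,\ |x_3|\le1\}$. The inclusion holds exactly when $\phi(0)>0$.

Thus (Z) holds if and only if $\phi$ is bounded and $\phi(0)>0$. In that case $(0,0,1)\in\overline R\setminus R$, so (KT) fails.

**Example 2.** The set
$$A=\Big\{x\in\mathbb R^3:x_1\ge-1,\ x_2\ge0,\ |x_3|\le1+\sqrt{x_2(1+x_1)}\Big\}$$
has $R=\{x_2\ge0\}$, so it satisfies (KT) at $0$. For $c=(0,0,1)$ and $M=\{x_2=0\}$, we have $\alpha=1$ and $\beta=+\infty$. Hence (Z⁺) fails.

## 4. Systems, penalties and polyhedral objectives: an answer to question c)

We first check that the classical examples belong to the classes just described.

**Proposition 2.** *Property (Z⁺) holds at a feasible point $a$ for each of the following constraints:*

*(a) a convex subset of $\mathbb R^n$ having $a$ in its relative interior;*

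*(b) a polyhedron, or a compact convex subset of $\mathbb R^n$;*

*(c) a closed convex subset of $\mathbb R^2$;*

*(d) an inequality $g\le0$, where $g:\mathbb R^n\to\mathbb R$ is convex and weakly analytic, meaning that $g$ is constant on a line whenever it is constant on a nontrivial segment of it.*

*Proof of Proposition 2:* Take $a=0$. Cases (a)–(c) follow from Lemma 3. In each of them, the image of $A$ in $\mathbb R^n/H$ has $0$ in its relative interior, or is closed, or is an interval.

For (d), consider a test $T(c,M)$. If $g$ is negative somewhere on $M$, Slater's theorem applies [16, Theorem 28.2]. Otherwise $g$ vanishes on $N=A\cap M$, and weak analyticity makes $N$ a subspace. By [16, Theorem 8.6], $g$ is invariant under translations from $N$.

The finite convex function $p+\operatorname{dist}(\cdot,M)$ thus descends to $\mathbb R^n/N$, where it vanishes only at the origin. Its minimizing sequences converge to $0$ modulo $N$. By (4), $\alpha=\beta=0$ if $c\in N^\perp$. Otherwise $\alpha=\beta=+\infty$. ∎

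**Theorem 4.** *Let $X$ be a locally convex space. For $i=1,\dots,m$, let $g_i$ be a constraint on $\mathbb R^{n_i}$ and $B_i:X\to\mathbb R^{n_i}$ a continuous affine map. Let $g=(g_i\circ B_i)_i$ have feasible set $A$ and Courant–Beltrami function $p$, and fix $\bar x\in A$. In (i) and (ii), let $f\in\Lambda_0(X)$ be finite and continuous at some point of $A$.*

*(i) Suppose that $\bar x$ solves $P(f,g)$. If every $g_i$ satisfies (F) at $B_i\bar x$, the dual is feasible. If every $g_i$ satisfies (Z) there, the gap is zero. If every $g_i$ satisfies (KT) there, a multiplier exists.*

*(ii) If every $g_i$ satisfies (Z⁺) at $B_i\bar x$, the gap of $P(f,g)$ is zero.*

*(iii) Suppose that $X$ is normed and that every $g_i$ satisfies (Z) at $B_i\bar x$. For each $\eta>0$ there is $r>0$, depending only on $g$, $\bar x$ and $\eta$, such that*
$$\inf_X(f+rp)\ge\inf_Af-\eta$$
*for every 1-Lipschitz convex $f:X\to\mathbb R$ which is minimized over $A$ at $\bar x$.*

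*Proof of Theorem 4:* After translations, $\bar x=0$ and the $B_i$ are linear.

Consider the product constraint $\tilde g(y_1,\dots,y_m)=(g_i(y_i))_i$, with feasible set $\tilde A$ and Courant–Beltrami function $\tilde p(y)=\sum_ip_i(y_i)$. Its cone of feasible directions is the product of those of the $g_i$. A product of frames is a frame, with $\gamma=0$ if this holds for each factor.

The faces of a product cone are the products of faces. Convergence modulo a product of subspaces is componentwise, and support functions add over products. Conditions (8) and (9) therefore pass to products. By Theorems 1–3, $\tilde g$ inherits each of the four properties from the $g_i$.

Put $B=(B_1,\dots,B_m)$ and $M=B(X)$. For (i) and (ii), we may assume that $\inf_Af$ is finite. The Moreau–Rockafellar theorem [20, Theorem 2.8.7] gives $x^*\in X^*$ with
$$\inf_Af=\inf_X(f+x^*)-\sigma_A(x^*),\tag{10}$$
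both terms on the right being finite. Since $\ker B\subset A$, the functional $x^*$ vanishes on $\ker B$. So $x^*=\langle c,B\,\cdot\rangle$ for some $c$, and $\sigma_A(x^*)=\alpha(c,M)$, computed for $\tilde g$. For $r>0$ and $\mu\in M^\perp$, we obtain
$$\inf_X(f+rp)\ge\inf_Af+\alpha(c,M)-\sup_y\big(\langle c-\mu,y\rangle-r\tilde p(y)\big).\tag{11}$$

If $0$ solves $P(f,g)$, then (10) and $\inf_X(f+x^*)\le f(0)$ force $\alpha(c,M)=0$. The origin then solves the test $T(c,M)$ for $\tilde g$. Statements (i) and (ii) now follow from (11), (3) and Lemma 1.

For (iii), restrict $\tilde g$ to the Euclidean space $M$. Each test of the restriction has the same $\alpha$ as the corresponding test of $\tilde g$, and by (4) its $\beta$ is no larger. So the restriction satisfies (Z), and its constant $\Delta$ is zero. By Theorem 1(iii), for each $\gamma>0$ there are $r_0>0$ and a polyhedral cone $P\subset\mathbb R_+(\tilde A\cap M)$ with
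$$\operatorname{dist}(Bx,P)\le\gamma+r_0p(x)\qquad\forall x\in X.$$

Let $\kappa>0$ bound the norm of a linear right inverse of $B:X\to M$. For each $x$ there is $x'\in B^{-1}(P)$ with $\|x-x'\|\le\kappa(\gamma+r_0p(x))$. Small positive multiples of $x'$ are feasible, so convexity gives $f(x')\ge f(0)$. Therefore
$$f(x)+\kappa r_0p(x)\ge f(0)-\kappa\gamma.$$
Take $\gamma=\eta/\kappa$ and $r=\kappa r_0$. ∎

**Remark 1.** The constraints of Proposition 2 can be mixed freely in Theorem 4(ii). Case (d) covers the finite faithfully convex and weakly analytic constraints of [17] and [12]. Separable programs with lower semicontinuous terms, as in [19], are obtained from planar epigraphs and linear inequalities.

**Remark 2.** The uniformity in Theorem 4(iii) does not follow from the criterion of Ernst & Volle. The following example is in the spirit of [2]. Put $u_\theta=(\cos\theta,\sin\theta,1)$, let $C$ be the convex hull of $\{\theta u_\theta:0\le\theta\le2\pi\}$, and take $g=p=\sigma_C$.

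The cone $\mathbb R_+C$ is the closed circular cone, so it equals $A^-$. Every linear objective bounded below on $A$ therefore has a multiplier. Yet for $0<\theta<2\pi$, the vector $u_\theta$ belongs to $rC$ only if $r\ge1/\theta$. For smaller $r$, the function $-\langle u_\theta,\cdot\rangle+rp$ is unbounded below.

We finally return to the question of Ernst & Volle on objectives which satisfy no qualification condition.

**Corollary 2.** *Let $g$ be a constraint on $\mathbb R^n$ with $0\in A\cap\operatorname{int}\operatorname{dom}g$.*

*(i) The gap of $P(f,g)$ is zero for every polyhedral convex $f$ which is finite at $0$ and minimized over $A$ at $0$ if and only if $g$ satisfies condition (ii) of Theorem 2.*

*(ii) The gap of $P(f,g)$ is zero for every polyhedral convex $f$ which is finite at $0$ if and only if $g$ satisfies condition (ii) of Theorem 3.*

*Both statements remain true if "polyhedral convex" is replaced by "the sum of a finite convex function and a polyhedral convex function".*

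*Proof of Corollary 2:* Let $f=f_1+f_2$, with $f_1$ finite convex and $f_2$ polyhedral. On $\mathbb R^n\times\mathbb R$, minimize $f_1(x)+t$ under $g(x)\le_S0$ and the set constraint $(x,t)\in\operatorname{epi}f_2$. This program has the same primal and dual values as $P(f,g)$. Theorems 2 and 3, Proposition 2(b), and Theorem 4 applied at $(0,f_2(0))$ prove sufficiency in both statements.

For necessity, let $f$ equal $-\langle c,\cdot\rangle$ on a subspace $M$ and $+\infty$ elsewhere. The function $p$ is continuous at $0$, so the Moreau–Rockafellar theorem gives
$$\sup_{x\in M}\big(\langle c,x\rangle-rp(x)\big)=\min_{\mu\in M^\perp}\ \sup_x\big(\langle c-\mu,x\rangle-rp(x)\big).$$
By (2) and (3), the programs $P(f,g)$ and $T(c,M)$ have the same primal and dual values. The zero gap assumptions in (i) and (ii) thus imply (Z) and (Z⁺) respectively, and Theorems 2 and 3 conclude. ∎
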